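\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{Equilibrium Bids in an Accumulating Priority Queue: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of Haviv and Ravner, in which customers with linear waiting costs buy priority accumulation rates in a stable, non-preemptive M/G/1 queue. We give a short proof of their characterisation of the Nash equilibrium. It rests on a closed-form solution of Kleinrock's recursion for the expected waiting times, valid for any distribution of positive rates. The solution displays the waiting time as an average of convex functions of the customer's own bid. The purity of the equilibrium, the strict order of the bids and the equilibrium equations then take a few lines each. The same formula shows that for finitely many types with distinct waiting costs there is exactly one equilibrium, as Haviv and Ravner conjectured.
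\end{abstract}

\section{Introduction}\label{sec:intro}

In an accumulating priority (AP) queue a customer's priority is her time in the queue multiplied by a personal rate. Urgent customers can thus be favoured, while the others still gain ground as they wait. If the rates are for sale, then the value of a rate depends on what everyone else has bought, and the customers face a non-cooperative game. The difficulty in analysing this game is that the expected waiting times are usually available only through a recursion, whose form changes whenever one bid passes another.

The game was introduced by Haviv and Ravner \cite{HR}. Their main result \cite[Theorem~5.2]{HR} is that the equilibrium bids, which are necessarily pure, are ordered like the waiting costs and solve a certain system of equations. For homogeneous customers they find the bid explicitly \cite[Theorem~4.1]{HR}. We prove both results from the definition of the queue. The new step is the identity
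\begin{equation}\label{eq:intro}
\W(a)=\W_0\int_0^1\frac{du}{D(au)^2}
\end{equation}
for the expected wait of a customer who bids $a$ when all other bids are positive. Here $\W_0$ is the mean residual service time and $D$ is the denominator in the recursion, an explicit positive concave function. Convexity and differentiability of $\W$ can be read off \eqref{eq:intro}. In \cite{HR} they are obtained, under a regularity assumption on the bid distributions, by differentiating an implicit quotient twice and matching its one-sided derivatives at the atoms. We need neither that assumption nor that analysis. We also derive the recursion from one calculation about a pair of customers, without Wald's identity or the conservation law, and the order of the bids needs no separate exchange argument.

The whole proof of the main result consists of Lemma~\ref{lem:W}, Lemma~\ref{lem:foc} and the lines following Theorem~\ref{thm:main}. Proposition~\ref{prop:unique} is an addition on which that proof does not depend. It uses \eqref{eq:intro} to prove existence and uniqueness for distinct waiting costs. Uniqueness was left open in \cite[Conjecture~5.6]{HR}.

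The AP regime, the recursion and the method of counting overtaking customers are due to Kleinrock \cite{K64,K76}. The extension of the recursion to random rates is in \cite{HR}. Stanford, Taylor and Ziedins \cite{STZ} obtained the transforms of the waiting times, again recursively, and $1-D$ is the load of their accredited customers. Kella and Ravner \cite{KR} used the overtaking work to treat the lowest class under L\'evy input. Oz, Shneer and Ziedins \cite{OSZ} solved the recursion in the heavy traffic limit. We are not aware of an earlier appearance of \eqref{eq:intro}. Its integrand is the continuous form of Cobham's formula for static priorities \cite{Cob}, and its proof uses the classical fact that two solutions of an equation $y''=qy$ have a constant Wronskian.

Payments for static priority were studied by Kleinrock \cite{K67}, Balachandran \cite{Bal}, and Glazer and Hassin \cite{GH}. For the AP queue, Abeywickrama et al.\ \cite{AHOZ} let homogeneous customers choose from a finite menu of rates, and found that there can then be two pure equilibria. For unrestricted bids, the only earlier proof of the characterisation that we know is the one in \cite{HR}. We keep its overall plan of passing from convexity to first-order conditions.

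\section{Queueing model and preliminaries}\label{sec:model}

There are $N$ customer types and one server. Type $i$ arrives in a Poisson stream of rate $\lambda_i>0$, and its service times have mean $\overline{x}_i>0$ and second moment $\overline{x^2}_i<\infty$. Each type $i$ customer draws a rate from a distribution $F_i$ on $[0,\infty)$. All arrival streams, service times and draws are independent. A customer with rate $b$ who has waited $t$ time units has priority $bt$. When the server is free it takes a customer of highest priority, with ties going to the earliest arrival, and serves her without preemption. Put
\[
\rho_i=\lambda_i\overline{x}_i,\qquad \rho=\sum_{i=1}^N\rho_i,\qquad
\W_0=\frac12\sum_{i=1}^N\lambda_i\overline{x^2}_i,\qquad V=\frac{\W_0}{1-\rho}.
\]
Throughout, $\rho<1$ and the queue is stationary.

We use two textbook facts, neither of which concerns priorities. First, the mean workload is $V$, and the mean time until the system is empty is $V/(1-\rho)$ \cite[Chapter~5]{K75}. Second, a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$ satisfies the Mecke formula \cite[Theorem~4.1]{LP}: for measurable $h\geq0$,
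\[
\E\sum_{z\in\Pi}h(z,\Pi)=\int\E\, h(z,\Pi\cup\{z\})\,\Lambda(dz).
\]

Let $\W(a)$ be the expected wait, excluding service, of a customer with rate $a\geq0$ who is added to the queue at time $0$. Let $\nu=\sum_i\rho_iF_i$, so that customers with rates in $db$ bring $\nu(db)$ units of work per unit of time. Define
\begin{equation}\label{eq:D}
D(a)=1-\int_{(0,\infty)}\Bigl(1-\frac ab\Bigr)^{+}\nu(db),\qquad a\geq0.
\end{equation}
The function $D$ is continuous, non-decreasing and concave, with values in $[1-\rho,1]$.

\begin{lemma}\label{lem:W}
Let $F_1,\ldots,F_N$ be any distributions on $[0,\infty)$.
\begin{enumerate}
\item The function $\W$ is bounded, and for all $a\geq0$,
\begin{equation}\label{eq:balance}
D(a)\W(a)=V-\int_{[0,a)}\Bigl(1-\frac ba\Bigr)\W(b)\,\nu(db).
\end{equation}
\item If $\nu(\{0\})=0$, then \eqref{eq:intro} holds for all $a\geq0$.
\item If $\nu(\{0\})=0$, then $\W$ is strictly convex on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, where
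\begin{equation}\label{eq:deriv}
-a\W'(a)=\W(a)-\frac{\W_0}{D(a)^2}.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in the appendix. Equation \eqref{eq:balance} is Kleinrock's recursion. It can be solved because $D(a)$ and $aD(a)\W(a)$ satisfy the same second-order linear equation.

\section{Purchasing priorities}\label{sec:game}

Now each customer buys her rate, knowing her type but not the state of the queue. Waiting costs a type $i$ customer $C_i>0$ per unit of time, so her total cost from a bid $a\geq0$ is
\[
c_i(a)=C_i\W(a)+a.
\]
The function $\W$ is determined by the profile $(F_1,\ldots,F_N)$, which no single customer can affect. In particular, $\W'$ is always the derivative in her own bid with the profile held fixed.

\begin{definition}
A profile is a \emph{Nash equilibrium} if each $F_i$ is concentrated on the minimisers of $c_i$. A profile is \emph{pure} if each $F_i$ is a point mass at some $b_i$, and it is then written $\bb=(b_1,\ldots,b_N)$.
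\end{definition}

\begin{lemma}\label{lem:foc}
A profile is a Nash equilibrium if and only if it is pure, its bids are positive, and
\begin{equation}\label{eq:foc}
\W'(b_i)=-1/C_i,\qquad i=1,\ldots,N.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:balance}, $D(0)\W(0)=V$ and $D(0)\W(0+)=V-\nu(\{0\})\W(0)$. If $\nu(\{0\})>0$, then $\W(0+)<\W(0)$, and those who bid zero would gain from a small positive bid. We may therefore assume that $\nu(\{0\})=0$. Then $c_i$ is strictly convex by Lemma~\ref{lem:W}. It has at most one minimiser, and $b_i>0$ is that minimiser exactly when $c_i'(b_i)=0$.
\end{proof}

The same proof applies if the bid zero is forbidden, so the results below hold under either convention.

\section{Homogeneous customers}\label{sec:homogeneous}

\begin{theorem}[Haviv and Ravner]\label{thm:homogeneous}
Suppose that $C_i=C$ for all $i$, as is the case when $N=1$. There is exactly one Nash equilibrium. In it every customer bids
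\[
b^e=\frac{C\rho\W_0}{1-\rho},
\]
service is in order of arrival, and each customer's cost is $C(1+\rho)\W_0/(1-\rho)$.
\end{theorem}

\begin{proof}
Since $\W'$ is strictly increasing, \eqref{eq:foc} forces a common bid $b>0$, and hence service in order of arrival. For such a profile $D(b)=1$, and $\W(b)=V$ by \eqref{eq:balance}. By \eqref{eq:deriv}, condition \eqref{eq:foc} is then equivalent to $b=C(V-\W_0)=C\rho V$. The cost is $CV+C\rho V$.
\end{proof}

\section{Heterogeneous customers}\label{sec:heterogeneous}

Call a pure profile \emph{ordered} if $0<b_1<\cdots<b_N$, and put $b_0=0$. For an ordered profile and $a\in[b_{i-1},b_i]$, definition \eqref{eq:D} becomes
\begin{equation}\label{eq:linear}
D(a)=\alpha_i+\beta_ia,\qquad\text{where}\quad
\alpha_i=1-\sum_{k\geq i}\rho_k,\quad \beta_i=\sum_{k\geq i}\frac{\rho_k}{b_k}.
\end{equation}
We state the main result together with its converse.

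\begin{theorem}[Haviv and Ravner]\label{thm:main}
Let $C_1<\cdots<C_N$. A profile is a Nash equilibrium if and only if it is pure and ordered, and $\W(b_i)=\tilde\W_i$ for $i=1,\ldots,N$, where
\[
\tilde\W_i=\frac{1-\sum_{k\geq i}\rho_k\bigl(1-\frac{b_i}{b_k}\bigr)-\frac{C_i}{b_i^2}\sum_{k<i}\rho_kb_k\W(b_k)}{C_i\sum_{k\geq i}\frac{\rho_k}{b_k}}.
\]
\end{theorem}

\begin{proof}
The function $\W'$ and the sequence $-1/C_i$ are both strictly increasing, so by Lemma~\ref{lem:foc} every equilibrium is pure and ordered. For any ordered profile, the left derivative of \eqref{eq:balance} at $b_i$ is
\[
\beta_i\W(b_i)+D(b_i)\W'(b_i)=-\frac1{b_i^2}\sum_{k<i}\rho_kb_k\W(b_k).
\]
Substituting this in the definition of $\tilde\W_i$ gives
\[
C_i\beta_i\bigl(\tilde\W_i-\W(b_i)\bigr)=D(b_i)\bigl(1+C_i\W'(b_i)\bigr).
\]
Hence the equations $\W(b_i)=\tilde\W_i$ are equivalent to \eqref{eq:foc}.
\end{proof}

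\begin{remark}
By \eqref{eq:intro} and \eqref{eq:deriv}, for positive bids condition \eqref{eq:foc} can also be written with no recursion:
\begin{equation}\label{eq:fixed}
b_i=C_i\W_0\int_0^1\left(\frac1{D(b_iu)^2}-\frac1{D(b_i)^2}\right)du,\qquad i=1,\ldots,N.
\end{equation}
\end{remark}

The closed form also determines the number of equilibria. Existence is Lemma~3.2 of \cite{HR}, and uniqueness is Conjecture~5.6 there. Both are proved in the appendix.

\begin{proposition}\label{prop:unique}
If $C_1<\cdots<C_N$, then the game has exactly one Nash equilibrium.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Formula \eqref{eq:intro} has an interpretation, which the proofs do not use. Give a customer with rate $b>0$ the static priority $bU$, where $U$ is uniform on $(0,1)$ and drawn independently for each customer. The load with priority above $s$ is then $1-D(s)$, and Cobham's formula for continuous priorities gives the expected wait $\W_0/D(s)^2$ at level $s$. So, as far as expected waits are concerned, buying an accumulation rate is the same as buying a static priority that is then discounted by a uniform random factor.

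Haviv and Ravner also propose charging each customer her bid times her service time. This amounts to replacing $C_i$ by $C_i/\overline{x}_i$. When these ratios are distinct, Theorem~\ref{thm:main} recovers their conclusion that the bids follow the $C\mu$ order, and Proposition~\ref{prop:unique} adds that the outcome is unique. We have not revisited their results on avoiding and following the crowd. Since \eqref{eq:intro} concerns only means, our argument does not cover non-linear waiting costs.

\section*{Appendix - proofs}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
\emph{Part 1.} Let $w(a)$ be the random wait of the added customer. It does not depend on her own service time, which we take to be zero, so that she delays nobody. Then $w(a)$ is at most the time until the system is empty, and $\W(a)\leq V/(1-\rho)$.

Add a second customer with rate $b$ at time $t>0$, and let $p(a,b,t)$ be the probability that he is served before her. This event does not depend on the service time of either of them, so take his to be zero as well. She then still waits $w(a)$. Once his priority exceeds hers it remains higher, so he precedes her exactly when $b(w(a)-t)>aw(a)$. This is impossible if $b\leq a$, and otherwise it means $t<(1-a/b)w(a)$. Hence
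\[
\int_0^\infty p(a,b,t)\,dt=\Bigl(1-\frac ab\Bigr)\W(a),\qquad b>a.
\]

Her wait equals the workload she finds, plus the work that overtakes her, minus the work that she overtakes. Apply the Mecke formula to the arrivals, marked by their rates and service times. By stationarity, the last two amounts have means $\iint p(a,b,t)\,dt\,\nu(db)$ and $\iint p(b,a,t)\,dt\,\nu(db)$. Thus
\[
\W(a)=V+\bigl(1-D(a)\bigr)\W(a)-\int_{[0,a)}\Bigl(1-\frac ba\Bigr)\W(b)\,\nu(db),
\]
which is \eqref{eq:balance}.

\medskip\noindent
\emph{Part 2.} Put $y(a)=aD(a)\W(a)$. By \eqref{eq:balance},
\[
y(a)=Va-\int(a-b)^+\W(b)\,\nu(db).
\]
So $y$ is concave, like $D$, and on $(0,\infty)$ their right derivatives are
\[
y'(a)=V-\int_{[0,a]}\W(b)\,\nu(db),\qquad D'(a)=\int_{(a,\infty)}\frac{\nu(db)}{b}.
\]
As $y$ and $D$ are continuous, the product rule for Stieltjes measures has no jump terms. The two terms $y'D'\,da$ cancel, leaving
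\[
d(Dy'-yD')=D\,dy'-y\,dD'=\Bigl(-D\W+\frac ya\Bigr)\nu(da)=0.
\]
Hence $Dy'-yD'$ is a constant $K$. The function $a\W(a)=y(a)/D(a)$ is locally Lipschitz on $(0,\infty)$, has right derivative $K/D(a)^2$, and tends to $0$ as $a\downarrow0$. Therefore
\begin{equation}\label{eq:closed}
\W(a)=\frac Ka\int_0^a\frac{ds}{D(s)^2}=K\int_0^1\frac{du}{D(au)^2},\qquad a>0.
\end{equation}
Since $\nu(\{0\})=0$, we have $D(0)=1-\rho$, and \eqref{eq:balance} gives $\W(0+)=\W(0)=\W_0/(1-\rho)^2$. So $K=\W_0$, and \eqref{eq:intro} holds at $a=0$ too.

\medskip\noindent
\emph{Part 3.} The function $D^{-2}$ is convex, because $D$ is concave and $x\mapsto x^{-2}$ is decreasing and strictly convex. It is strictly convex near $0$, where $D$ is strictly increasing. Any two distinct bids are carried into this neighbourhood by all small factors $u>0$, so the average \eqref{eq:intro} is strictly convex. Finally, $D$ is continuous, so \eqref{eq:closed} gives $(a\W(a))'=\W_0/D(a)^2$ at every $a>0$. This yields \eqref{eq:deriv} and the continuity of $\W'$.
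\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
\emph{Existence.} For $\bb\in(0,\infty)^N$, not necessarily ordered, let $T_i(\bb)$ be the right-hand side of \eqref{eq:fixed}. It is continuous in $\bb$. Its integrand is at most $(1-\rho)^{-2}$. Since $D\leq1$, the integrand is at least $2(D(b_i)-D(b_iu))$, and the type $i$ term of \eqref{eq:D} shows that this is at least $2\rho_i(1-u)$. So $T$ maps the box
\[
\prod_{i=1}^N\left[C_i\rho_i\W_0,\ \frac{C_i\W_0}{(1-\rho)^2}\right]
\]
into itself. By Brouwer's theorem it has a fixed point, which is an equilibrium by Lemma~\ref{lem:foc}.

\medskip\noindent
\emph{Uniqueness.} We compare two equilibria at equal values of $D$. Let $\bb$ be an equilibrium. It is ordered, so $D$ is strictly increasing on $[0,b_N]$, and the numbers $d_i=D(b_i)$ satisfy $1-\rho=d_0<d_1<\cdots<d_N=1$. By \eqref{eq:linear}, $d_i-\alpha_i=\beta_ib_i>0$, and so
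\begin{equation}\label{eq:slope}
0<\beta_{i+1}=\beta_i\Bigl(1-\frac{\rho_i}{d_i-\alpha_i}\Bigr),\qquad 1\leq i<N.
\end{equation}
Define $g$ on $(1-\rho,1]$ by $g(D(a))=-\W'(a)$ for $0<a\leq b_N$. It is continuous and decreasing, and $g(d_i)=1/C_i$ for $i\geq1$. By \eqref{eq:deriv},
\[
-a^2\W'(a)=a\W(a)-\frac{a\W_0}{D(a)^2}.
\]
This function tends to $0$ as $a\downarrow0$, and on $(b_{i-1},b_i)$ its derivative is $2\W_0\beta_ia/D(a)^3$. In the variable $x=\alpha_i+\beta_ia$ we get
\begin{equation}\label{eq:g}
\frac{d}{dx}\Bigl[(x-\alpha_i)^2g(x)\Bigr]=2\W_0\beta_i\,\frac{x-\alpha_i}{x^3},\qquad d_{i-1}<x<d_i,
\end{equation}
and $(x-\alpha_1)^2g(x)\to0$ as $x\downarrow d_0$.

Let $\hat\bb$ also be an equilibrium, and mark its quantities with hats. The $\alpha_i$ are common to both. We claim that for $1\leq i\leq N$,
\begin{equation}\label{eq:step}
\beta_i<\hat\beta_i\ \text{ and }\ d_{i-1}\leq\hat d_{i-1}\quad\Longrightarrow\quad d_i<\hat d_i.
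\end{equation}
If the conclusion fails, then $[\hat d_{i-1},\hat d_i]\subseteq[d_{i-1},d_i]$. By \eqref{eq:g}, the function $\phi(x)=(x-\alpha_i)^2(\hat g(x)-g(x))$ is strictly increasing on the smaller interval. At the left end $\phi\geq0$: for $i=1$ its limit there is $0$, and for $i>1$ we have $\hat g(\hat d_{i-1})=g(d_{i-1})\geq g(\hat d_{i-1})$. At the right end $\phi\leq0$, because $\hat g(\hat d_i)=g(d_i)\leq g(\hat d_i)$. This contradiction proves \eqref{eq:step}.

By \eqref{eq:slope}, for $i<N$ the inequalities $\beta_i<\hat\beta_i$ and $d_i<\hat d_i$ imply $\beta_{i+1}<\hat\beta_{i+1}$. So if $\beta_1<\hat\beta_1$, then induction from $d_0=\hat d_0$ gives $d_N<\hat d_N$, although both equal $1$. By symmetry, $\beta_1=\hat\beta_1$.

Suppose now that $\bb\neq\hat\bb$. Let $i$ be the first index at which they differ, say $b_i<\hat b_i$. On $[0,b_i]$,
\[
D(a)=1-\rho+\beta_1a-\sum_{k<i}\rho_k\Bigl(\frac a{b_k}-1\Bigr)^{+}=\hat D(a).
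\]
By \eqref{eq:intro} and \eqref{eq:deriv}, $\hat\W'(b_i)=\W'(b_i)=-1/C_i=\hat\W'(\hat b_i)$. This contradicts the strict convexity of $\hat\W$, so $\bb=\hat\bb$.
\end{proof}

\end{document}
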